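# ON A PATTERN CLASSIFICATION PROBLEM WITH A DRIFTING AND ARBITRARILY DEPENDENT TRAINING SEQUENCE

Claude

*Autonomous unpublished manuscript*

## § 1. Introduction and Summary.

This paper deals with two-category classification with a teacher, when the training patterns are dependent and their distribution changes with time. Watanabe [18] proved that the recursive kernel discriminant of [19] approaches the optimal discriminant function in mean integrated square. He deduced that its probability of misclassification approaches the Bayes error. Besides regularity conditions, he assumed that the densities converge and that the sequence satisfies a mixing condition. We ask how much of these two assumptions is needed.

Later results on nonstationary samples [2], [9], [17] and on fast rates under dependence [2], [6] also use mixing conditions. The closest in formulation is that of Hanneke and Yang [9], who treat VC classes with known polynomial rates of drift and mixing. For independent, identically distributed samples, Audibert and Tsybakov [1] found the optimal rates under smoothness and margin conditions. Methods of sequential prediction avoid mixing [4], [8], [12], [13], but the fast rates derived from them in [11] require a noise condition to hold conditionally on the past.

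We first extend Watanabe's mean square theorem. For a relatively compact family of discriminant functions and a pairwise mixing condition, convergence of the densities may be replaced by any prescribed null bound on their one-step changes (Theorem 1). Without a prescribed bound, no procedure is consistent in his sense (Theorem 2).

The principal results therefore concern another criterion, that of [9]. It is the probability of misclassifying the incoming pattern, minus the current Bayes error, averaged over time. For it we need **no assumption on the dependence**. One randomized rule without tuning parameters has the following properties.

* The average excess error has upper limit at most zero whenever the discriminant functions are relatively compact in $L^1$ and their one-step changes vanish on average (Theorem 3).
* Let the patterns lie in the unit cube of $R^N$. Let the marginal laws have smoothness $s>0$, margin exponent $\gamma\ge0$, boundary dimension $d\le N$ and total drift $V\le n$, in the sense of Assumption D. Put
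$$
\alpha=\frac{1+\gamma}{2+\gamma+d/s},\qquad \beta=\frac{1+\gamma}{3+\gamma+d/s}. \tag{1.1}
$$
If neither exponent equals $1/2$, the average excess error is at most of order
$$
n^{-\min(\alpha,1/2)}+(V/n)^{\min(\beta,1/2)},
$$
and this order is minimax when the constant of the class is large enough (Theorems 4 and 5).

Thus, for $s\gamma<d$, arbitrary dependence costs only a constant factor compared with independence. If an exponent equals $1/2$, our bounds differ by a logarithm. The rule requires finitely many operations at each instant, but we do not claim that it is efficient.

Section 2 contains the formulation and the assumptions, Section 3 the algorithms and theorems, and Section 4 three examples. Section 5 records the ideas taken from other authors.

## § 2. The formulation of the problem and Assumptions.

A training sequence consists of pairs $Z_t=(X_t,Y_t)$, $t\ge1$, with pattern $X_t\in R^N$ and category $Y_t=\pm1$. Each $Z_t$ has a density $p^{(t)}(x,y)$. The optimal discriminant function at instant $t$ is $D^{(t)}=p^{(t)}(\cdot,1)-p^{(t)}(\cdot,-1)$. For every bounded non-random $f$,
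$$
E[Y_tf(X_t)]=\int fD^{(t)}dx. \tag{2.1}
$$
The Bayes error at instant $t$ is $e_t^*=\frac12(1-\|D^{(t)}\|_1)$. We put $\operatorname{sgn}0=0$.

A *rule* is a sequence of measurable functions $f_t(x)=f_t(x;Z_1,\dots,Z_{t-1})\in[-1,1]$. It assigns $x$ to category $1$ with probability $(1+f_t(x))/2$. Its *test error* and *actual error* are
$$
\tilde e_t=\tfrac12\Big(1-E\int f_tD^{(t)}dx\Big),\qquad e_t=\tfrac12\big(1-E[Y_tf_t(X_t)]\big).
$$
The first, used in [18], refers to an independent pattern, and for it we also allow $f_t$ to depend on $Z_t$. The second is the probability of misclassifying $X_t$ itself. For rules based on $Z_1,\dots,Z_{t-1}$ the two agree when the sequence is independent. We put
$$
R_n=\frac1n\sum_{t=1}^n(e_t-e_t^*).
$$
Under dependence $R_n$ may be negative, because the past may carry information about $Y_t$.

ASSUMPTION A$_q$ ($q=1,2$). The set $\{D^{(t)}:t\ge1\}$ is relatively compact in $L^q(R^N)$.

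ASSUMPTION B. $n^{-1}\sum_{t\le n}\|D^{(t+1)}-D^{(t)}\|_1\to0$.

ASSUMPTION C. For each $\epsilon>0$ there is an $m$ with the following property. If $i\ge m$ and $j\ge i+m$, then $Z_j$ has a conditional density given $Z_i$, and the corresponding discriminant function satisfies $\|D^{(j)}(\cdot\mid Z_i)-D^{(j)}\|_\infty\le\epsilon$ almost surely.

Let $\mathcal X=[0,1)^N$, $s>0$, $\gamma\ge0$, $0\le d\le N$, $L\ge1$, $V\ge0$ and $\rho=d/s$. All cubes are parallel to the axes.

ASSUMPTION D (up to instant $n$). There are a Borel set $S\subset\mathcal X$ and Borel functions $g_t:\mathcal X\to[-1,1]$ such that, for $t\le n$ and $0<u\le2$, we have $\Pr(X_t\in S)=1$, $g_tD^{(t)}\ge0$, and:

(D1) on each cube of side $h$ in $\mathcal X$, $g_t$ is uniformly within $Lh^s$ of a polynomial of degree less than $s$;

(D2) $\Pr(0<|g_t(X_t)|\le u)\le Lu^\gamma$ and $\int_{|g_t|\le u}|D^{(t)}|dx\le Lu^{1+\gamma}$;

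(D3) $S\cap\{|g_t|\le u\}$ can be covered by at most $Lu^{-\rho}$ cubes of side $u^{1/s}$;

(D4) $\sum_{t<n}\sup_x|g_{t+1}(x)-g_t(x)|\le V$.

REMARK. Only Assumption C concerns dependence, and it is imposed only in Theorem 1. Natural choices of $g_t$ are $E[Y_t\mid X_t=x]$ and a multiple of $D^{(t)}$. Condition (D1) holds for Hölder classes of order $s$, and (D2) is a margin condition of the kind used in [1] and [14]. For $d=N$ and large $L$, (D3) is automatic.

Assumption 3 of [18] implies C. Assumptions 1 and 2 of [18] imply that $D^{(t)}$ converges in $L^2$, since $\|D^{(n)}-D^{(m)}\|_2^2\le2\|D^{(n)}-D^{(m)}\|_\infty$. Theorem 3 of [18] further assumes that each $X_t$ lies with probability at least $1-\epsilon$ in a set of measure at most $M_\epsilon$. Then
$$
\|D^{(n)}-D^{(m)}\|_1\le2\epsilon+2M_\epsilon\|D^{(n)}-D^{(m)}\|_\infty .
$$
So $D^{(t)}$ converges in $L^1$, and A$_1$ and B hold.

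## § 3. Main results.

Let $K$ be a bounded probability density on $R^N$. Let $a_n$ and $h_n$ be positive numbers with
$$
a_1=1,\quad a_n\le1,\quad \sum a_n=\infty,\quad h_n\to0,\quad a_nh_n^{-N}\to0. \tag{3.1}
$$
Put $K_n(x)=h_n^{-N}K(x/h_n)$ and $U_n(x)=Y_nK_n(x-X_n)$.

LEARNING ALGORITHM 1. Put $D_0=0$ and $D_n=D_{n-1}+a_n(U_n-D_{n-1})$.

**THEOREM 1.** *Let Assumptions A$_2$ and C and (3.1) hold. Suppose that $D^{(n)}$ converges in $L^2$, or that $\|D^{(n)}-D^{(n-1)}\|_2=o(a_n)$. Then $E\|D_n-D^{(n)}\|_2^2\to0$.*

PROOF. Put $w_{nj}=a_j\prod_{i=j+1}^n(1-a_i)$. Then $D_n=\sum_{j\le n}w_{nj}U_j$, the weights sum to one, and $w_{nj}\to0$ for fixed $j$. Hence $\sum_jw_{nj}b_j\to0$ whenever $b_j\to0$.

Convolution with $K_j$ is a contraction of $L^2$ that tends strongly to the identity, hence uniformly on compact sets. So $\|EU_j-D^{(j)}\|_2\to0$. Next consider $r_n=\|\sum_jw_{nj}D^{(j)}-D^{(n)}\|_2$. It tends to zero in the first case. In the second case
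$$
r_n\le(1-a_n)r_{n-1}+\|D^{(n)}-D^{(n-1)}\|_2,
$$
so that $r_n\le\sum_{j\ge2}w_{nj}\|D^{(j)}-D^{(j-1)}\|_2/a_j\to0$. Thus $\|ED_n-D^{(n)}\|_2\to0$.

Let $c_{ij}=\int\operatorname{Cov}(U_i(x),U_j(x))dx$, so that $c_{jj}\le\|K\|_\infty h_j^{-N}$. Take $\epsilon$ and $m$ from Assumption C. For $i\ge m$ and $j\ge i+m$ we have $|E[U_j(x)\mid Z_i]-EU_j(x)|\le\epsilon$ and $\|U_i\|_1=1$, whence $|c_{ij}|\le\epsilon$. For $|i-j|<m$ use $2w_{ni}w_{nj}|c_{ij}|\le w_{ni}^2c_{ii}+w_{nj}^2c_{jj}$. This gives
$$
E\Big\|\sum_{j=m}^nw_{nj}(U_j-EU_j)\Big\|_2^2\le\epsilon+2m\|K\|_\infty\sum_jw_{nj}a_jh_j^{-N}=\epsilon+o(1).
$$
The finitely many terms with $j<m$ tend to zero, and $\epsilon$ is arbitrary. ∎

REMARK. The case $a_n=1/n$ contains Theorem 1 of [18]. Given any null sequence $\delta_n\in(0,1]$, the choice $a_n=\max(1/n,\delta_n^{1/2})$, $h_n=a_n^{1/(2N)}$ covers all one-step changes of order $\delta_n$.

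Some such prior bound is indispensable. Fix a Lipschitz probability density $p$ vanishing outside $\mathcal X$. Let $\mathcal S$ consist of the training sequences in which the $X_t$ are independent with density $p$, are independent of $(Y_t)$, and $\theta_t=EY_t$ satisfies $\theta_{t+1}-\theta_t\to0$. Here $D^{(t)}=\theta_tp$, so A$_1$, A$_2$ and B hold. We call a sequence finitely dependent if it is $m$-dependent for some $m$. Such sequences also satisfy C.

**THEOREM 2.** *(a) No rule has $\tilde e_t-e_t^*\to0$ for all independent sequences in $\mathcal S$.*

*(b) No rule has $n^{-1}\sum_{t\le n}(\tilde e_t-e_t^*)\to0$ for all finitely dependent sequences in $\mathcal S$.*

*Both statements also hold for estimators $D_t$ based on $Z_1,\dots,Z_t$, with $E\|D_t-D^{(t)}\|_2^2$ in place of $\tilde e_t-e_t^*$.*

PROOF. With $F_t=\int f_tp\,dx$ and $\theta^-=\max(-\theta,0)$, we have
$$
\tilde e_t-e_t^*=\theta_t^-+\tfrac12\theta_tE(1-F_t). \tag{3.2}
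$$

(a) Suppose that such a rule exists. Starting from $\theta_t\equiv1/2$, we insert disjoint dips one after another. The $k$-th dip descends linearly to $-1/2$ in $k$ steps and returns in $k$ steps.

When only $k-1$ dips are present, (3.2) gives $E(1-F_t)\to0$. Choose an instant $t_k$, more than $k$ steps after the last dip, with $E(1-F_{t_k})\le3^{-k}$, and put the bottom of the next dip there. The new law of $Z_1,\dots,Z_{t_k}$ has density at most $3^k$ with respect to the old one. Under the new law, therefore, $E(1-F_{t_k})\le1$, and (3.2) is at least $1/4$ at $t_k$. Later dips do not alter this. The final sequence is independent and belongs to $\mathcal S$, a contradiction.

(b) Suppose that such a rule exists. Let $n_0=0$, and assume that $\theta_t$ has been fixed for $t\le n_{k-1}$. Divide the later instants into blocks of length $6k$. At the $i$-th place of block $b$ put
$$
\Theta_t=\frac14+\frac34\,\xi_b\Big(1-\frac{|i-3k|}{3k}\Big),
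$$
where the $\xi_b$ are independent fair signs. Given $\xi$, let the categories be independent, with means $\theta_t$ up to $n_{k-1}$ and $\Theta_t$ afterwards.

Unconditionally this sequence is $6k$-dependent, and $EY_t=1/4$ for $t>n_{k-1}$. Hence $n^{-1}\sum_{t\le n}E(1-F_t)\to0$. Conditionally on $\xi$ it is an independent sequence, whose excess test error at $t>n_{k-1}$ is at least $\Theta_t^--E[1-F_t\mid\xi]$.

If $\xi_b=-1$, then $\Theta_t^-\ge1/4$ on at least a third of block $b$. So the block averages of $E\Theta_t^-$ are at least $1/24$. Consequently there are a block end $n_k$ and a value of $\xi$ for which the conditional excess, averaged over $t\le n_k$, exceeds $1/25$. With this $\xi$, fix $\theta_t=\Theta_t$ for $n_{k-1}<t\le n_k$.

The steps at stage $k$ are at most $1/(4k)$, and each stage ends at the value $1/4$. The independent sequence with means $\theta_t$ thus belongs to $\mathcal S$. Its average excess exceeds $1/25$ at every $n_k$, a contradiction.

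Finally, for real $a$ and $b$,
$$
|a|-a\operatorname{sgn}b\le2|a-b|. \tag{3.3}
$$
Integrating over $\mathcal X$, we see that $f_t=\operatorname{sgn}D_t$ satisfies $\tilde e_t-e_t^*\le(E\|D_t-D^{(t)}\|_2^2)^{1/2}$. The last assertion follows, with Jensen's inequality in case (b). ∎

We now turn to the actual error. The next algorithm works on $\mathcal X$. For Theorem 3, patterns in $R^N$ are first carried into $\mathcal X$ by applying $\frac12+\frac1\pi\arctan$ to each coordinate. This preserves errors and $L^1$ distances.

For each integer $r\ge0$, fix a finite set $\mathcal E_r$ of polynomials of degree at most $r$. Choose it so that every polynomial of degree at most $r$ bounded by $2$ on $\mathcal X$ is within $1/4$ of a member, uniformly on $\mathcal X$. Let $\mathcal E_r(Q)$ be its copy on a cube $Q$ under translation and dilation.

LEARNING ALGORITHM 2. The algorithm starts afresh in each epoch $I_k=\{2^k,\dots,2^{k+1}-1\}$, $k\ge0$, and uses a finite tree. A *node* $\nu$ carries a time interval $I$, a dyadic cube $Q$, a set $A\subset Q$, a polynomial $P$, a tolerance $\varepsilon$, a stake $\eta\le1/2$ and a degree $r$. Its *domain* is $I\times A$. At the root,
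$$
I=I_k,\quad Q=A=\mathcal X,\quad P=0,\quad\varepsilon=1,\quad\eta=2^{-1-k/2},\quad r=0.
$$
A node has the following *moves*. Children inherit all data not mentioned.

(M1) For each $c\in\{-1,0,1\}$: stop, and assign the value $c$ to the whole domain.

(M2) Raise $r$ by one (one child).

(M3) If $\eta\le1/4$, double $\eta$ (one child).

(M4) If $|I|\ge2$, halve $I$ (two children).

(M5) Divide $Q$ into its $2^N$ dyadic subcubes $Q'$, replacing $A$ by $A\cap Q'$ ($2^N$ children).

(M6) For each $\pi\in\mathcal E_r(Q)$: put $P'=P+\varepsilon\pi$, and assign the value $\operatorname{sgn}P'(x)$ to the points of the domain with $|P'(x)|>\varepsilon/2$. There is one child, with polynomial $P'$, tolerance $\varepsilon/2$ and set $A\cap\{|P'|\le\varepsilon/2\}$.

At depth $k^2$ only (M1) is allowed. Nodes reached by different paths are distinct. Let $m_\nu$ be the number of moves at $\nu$; it is bounded in terms of $N$ and $r$.

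Forecasts are defined by induction on $t$, and for each $t$ from the deepest nodes upward. Let $(t,x)$ lie in the domain of $\nu$, and let $a$ be a move at $\nu$. Define $f_{\nu a}(t,x)$ as the value that $a$ assigns to $(t,x)$, if there is one. Otherwise it is the forecast of the child under $a$ whose domain contains $(t,x)$. The forecast of $\nu$ is
$$
f_\nu(t,x)=\frac{\sum_aW_{\nu a}(t)f_{\nu a}(t,x)}{\sum_aW_{\nu a}(t)},\qquad
W_{\nu a}(t)=\prod_\tau\big(1+\eta_\nu Y_\tau f_{\nu a}(\tau,X_\tau)\big), \tag{3.4}
$$
where $\tau$ runs over the instants before $t$ with $(\tau,X_\tau)$ in the domain of $\nu$. The rule $f_t(x)$ is the forecast of the root.

A *strategy* is a non-random choice of one move at the root, one move at each resulting child, and so on. It assigns to every $(t,x)\in I_k\times\mathcal X$ exactly one value $c_t(x)\in\{-1,0,1\}$. Let $\eta_t(x)$ be the stake of the node at which that value is assigned. Strategies serve only in the analysis and may depend on the unknown laws.

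**LEMMA 1.** *For every training sequence with patterns in $\mathcal X$, every strategy and every $n$, Algorithm 2 satisfies*
$$
2\sum_t(e_t-e_t^*)\le\sum_t\int\big(|D^{(t)}|-c_tD^{(t)}\big)dx+\sum_tE\big[\eta_t(X_t)|c_t(X_t)|\big]+\sum_\nu\frac{\log m_\nu}{\eta_\nu}. \tag{3.5}
$$
*Here $t\in I_k$, $t\le n$, and $\nu$ runs over the nodes of the strategy. Nodes whose domain almost surely contains none of these points $(t,X_t)$ may be omitted.*

PROOF. For $|z|\le1$ and $0<\eta\le1/2$ put $\ell_\eta(z)=\eta^{-1}\log(1+\eta z)$. Then
$$
z-\eta z^2\le\ell_\eta(z)\le z. \tag{3.6}
$$
Moreover $\ell_\eta(z)$ is nonincreasing in $\eta$, because $\eta\mapsto\log(1+\eta z)$ is concave and vanishes at $0$.

Let $T_\nu$ be the set of $t\le n$ with $(t,X_t)$ in the domain of $\nu$, and put
$$
G_\nu=\sum_{t\in T_\nu}\ell_{\eta_\nu}\big(Y_tf_\nu(t,X_t)\big).
$$
By (3.4), each $t\in T_\nu$ multiplies $\sum_aW_{\nu a}$ by $1+\eta_\nu Y_tf_\nu(t,X_t)$, and this sum starts at $m_\nu$. Hence, for the move $a$ chosen by the strategy,
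$$
G_\nu\ge\sum_{t\in T_\nu}\ell_{\eta_\nu}\big(Y_tf_{\nu a}(t,X_t)\big)-\frac{\log m_\nu}{\eta_\nu}\,1\{T_\nu\ne\emptyset\}.
$$
A child $\nu'$ has stake at least $\eta_\nu$. By monotonicity, the instants passed to $\nu'$ contribute at least $G_{\nu'}$ to the sum on the right. By (3.6), an instant at which $a$ assigns a value contributes at least $Y_tc_t(X_t)-\eta_\nu|c_t(X_t)|$.

Add these inequalities over the nodes of the strategy and use $G_{\rm root}\le\sum_tY_tf_t(X_t)$. We obtain, for every realization,
$$
\sum_tY_tf_t(X_t)\ge\sum_t\big\{Y_tc_t(X_t)-\eta_t(X_t)|c_t(X_t)|\big\}-\sum_{\nu:\,T_\nu\ne\emptyset}\frac{\log m_\nu}{\eta_\nu}.
$$
Since $c_t$ is non-random, taking expectations and using (2.1) gives (3.5). ∎

The right side of (3.5) involves only the marginal laws. This is why no mixing condition appears below.

**THEOREM 3.** *Under Assumptions A$_1$ and B, Algorithm 2 satisfies $\limsup_nR_n\le0$, whatever the dependence.*

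PROOF. Let $\Pi_j$ denote averaging over the dyadic cubes of side $2^{-j}$. By A$_1$,
$$
\omega_j=\sup_t\|D^{(t)}-\Pi_jD^{(t)}\|_1\to0 .
$$
Fix $j$, a number $\sigma\in(0,1/2]$ and a power of two $w$. For large $k$ use the following strategy, whose depth is less than $k^2$. Double the stake until it lies in $(\sigma/2,\sigma]$. Divide the cubes down to side $2^{-j}$ and the intervals down to length $w$. On each resulting $I\times Q$, stop with the sign of $\int_QD^{(\min I)}dx$.

By (3.3), the $t$-th term in the first sum on the right of (3.5) is at most
$$
2\omega_j+2\sum_{\min I\le\tau<t}\|D^{(\tau+1)}-D^{(\tau)}\|_1,
$$
and each one-step change is counted for at most $w$ instants. Each term of the second sum is at most $\sigma$.

In the third sum, the doubling nodes contribute at most $C2^{k/2}$, where $C$ depends only on $\mathcal E_0$. There are at most $2^{jN+k+1}/w$ other nodes, all with stake above $\sigma/2$. Summing over the epochs with $2^k\le n$ and using B, we get
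$$
\limsup_n2R_n\le2\omega_j+\sigma+C'\,2^{jN}/(w\sigma),
$$
with $C'$ again depending only on $\mathcal E_0$. Let $w\to\infty$, and then $\sigma\to0$ and $j\to\infty$. ∎

REMARK. By Theorem 2, no rule satisfies Theorem 3 if the time average is removed, or if the actual error is replaced by the test error.

For the order of convergence, define for $a>0$ and $0<x\le1$
$$
\psi_a(x)=x^{\min(a,1/2)}\quad(a\ne\tfrac12),\qquad\psi_{1/2}(x)=x^{1/2}\big(2+\log(1/x)\big).
$$
Put $\psi_a(0)=0$, and $\psi_a(x)=\psi_a(1)$ for $x>1$. Then $\psi_a$ is nondecreasing, and $\psi_a(x)/\sqrt x$ is nonincreasing on $(0,\infty)$.

**THEOREM 4.** *Under Assumption D, whatever the dependence, Algorithm 2 satisfies*
$$
R_n\le C\{\psi_\alpha(1/n)+\psi_\beta(V/n)\},
$$
*where $\alpha,\beta$ are given by (1.1), and $C$ depends only on $N,s,\gamma,d,L$ and the fixed sets $\mathcal E_r$.*

PROOF. Constants $c,C>0$ below depend only on these quantities. Put $g_t=g_n$ for $t>n$, and
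$$
v(I)=\sum_{t:\ t,\,t+1\in I}\sup_x|g_{t+1}(x)-g_t(x)|.
$$
We shall prove, for each epoch with $w=2^k\le n$, that
$$
\sum_{t\in I_k,\ t\le n}(e_t-e_t^*)\le Cw\{\psi_\alpha(1/w)+\psi_\beta(v(I_k)/w)\}. \tag{3.7}
$$
The right side is at most $C\sqrt{nw}\,\{\psi_\alpha(1/n)+\psi_\beta(V/n)\}$, so summation over $k$ proves the theorem.

Since $e_t\le1$, we may assume in (3.7) that $k$ exceeds a constant and that $y=v(I_k)/w\le1$. Put
$$
\delta=\max\{w^{-1/(2+\gamma+\rho)},\,y^{1/(3+\gamma+\rho)}\},\qquad\varepsilon_j=2^{-j}.
$$
Let $J$ be the largest integer with $\varepsilon_J\ge\delta$. Then $0\le J\le k/2$. A node with interval $I$ and tolerance $\varepsilon_j$ is said to have *type* $(I,j)$. Put
$$
\eta^*(I,j)=\tfrac12\big(|I|\varepsilon_j^{\gamma+\rho}\big)^{-1/2},\qquad b(I,j)=\big(|I|\varepsilon_j^{\gamma-\rho}\big)^{1/2}.
$$

*Step 1: the strategy.* At a node of type $(I,j)$ whose cube has side $h$, follow the first applicable instruction.

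1. If $j=J$, or $|I|\varepsilon_j^{\gamma+\rho}<1$, or $A\cap S=\emptyset$, stop with value $0$.
2. If $r<\lceil s\rceil-1$, raise $r$.
3. If $2\eta\le\eta^*(I,j)$, double $\eta$.
4. If $v(I)>\varepsilon_j/8$, halve $I$.
5. If $Lh^s>\varepsilon_j/8$, divide $Q$.
6. Otherwise use (M6), with $\pi$ chosen below.

Instruction 3 is permitted because $\eta^*\le1/2$ when instruction 1 does not apply. Instruction 4 is permitted because $v$ vanishes on single instants.

We maintain at every node
$$
|g_t-P|\le\varepsilon_j\quad\text{on }Q,\text{ for all }t\in I. \tag{3.8}
$$
This holds at the root and is preserved by instructions 2–5. Suppose that instruction 6 is reached. By (D1) at the instant $\min I$, there is a polynomial $P^*$ of degree at most $r$ with $|g_t-P^*|\le\varepsilon_j/4$ on $Q$ for all $t\in I$. By (3.8), $(P^*-P)/\varepsilon_j$ is bounded by $5/4$ on $Q$. Choose $\pi\in\mathcal E_r(Q)$ within $1/4$ of it. Then $|g_t-P'|\le\varepsilon_j/2$, which is (3.8) for the child.

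By construction $|P|\le\varepsilon_j$ on $A$. Hence
$$
A\subset\{|g_t|\le2\varepsilon_j\}\quad\text{for all }t\in I. \tag{3.9}
$$
Wherever instruction 6 assigns a value, we have $|P'|>|g_t-P'|$. There $g_t\ne0$, and the value equals $\operatorname{sgn}g_t$.

At every node we also have
$$
c\,\eta^*(I,j)\le\eta\le\eta^*(I,j),\qquad c\,\varepsilon_j^{1/s}\le h\le\varepsilon_j^{1/s}. \tag{3.10}
$$
Indeed, $\eta=\eta^*$ at the root. Only instructions 4 and 6 change $\eta^*$. They multiply it by a factor between $1$ and $C$, and are used only when $\eta>\eta^*/2$. The lower bound for $h$ follows from instruction 5. The upper bound is trivial for $j=0$, and for $j\ge1$ it follows from $Lh^s\le\varepsilon_{j-1}/8$.

Along a path, instructions 2–6 are used at most $\lceil s\rceil$, $k/2$, $k$, $C(J+1)$ and $J$ times respectively. The depth is thus at most $Ck<k^2$, so the strategy is admissible.

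*Step 2: the contribution of one type.* Fix $(I,j)$. Nodes with $A\cap S=\emptyset$ contribute nothing to (3.5), and we disregard them.

By (3.9), the cube of any other node of this type meets $S\cap\{|g_{\min I}|\le2\varepsilon_j\}$. By (D3) and (3.10), there are at most $C\varepsilon_j^{-\rho}$ such dyadic cubes. Nodes of the strategy that are not on a common path have disjoint boxes $I\times Q$. Therefore the nodes with given $I,Q,j$ form one chain of instructions 2 and 3, whose length is bounded by (3.10). So the type contributes to the third sum of (3.5) at most
$$
C\varepsilon_j^{-\rho}/\eta^*(I,j)\le Cb(I,j).
$$

Nonzero values are assigned by this type only where $0<|g_t|\le2\varepsilon_j$. By (D2), its contribution to the second sum is at most
$$
\eta^*(I,j)\,|I|\,L(2\varepsilon_j)^\gamma\le Cb(I,j).
$$

These values add nothing to the first sum, since there $c_t=\operatorname{sgn}g_t\ne0$ and $g_tD^{(t)}\ge0$. If the type is stopped because $|I|\varepsilon_j^{\gamma+\rho}<1$, then by (3.9) and (D2) it adds at most
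$$
|I|L(2\varepsilon_j)^{1+\gamma}\le Cb(I,j)\big(|I|\varepsilon_j^{\gamma+\rho}\big)^{1/2}\le Cb(I,j).
$$
Finally, all the stops with $j=J$ together add at most $wL(2\varepsilon_J)^{1+\gamma}\le Cw\delta^{1+\gamma}$.

*Step 3: summation over types.* If type $(I,j)$ occurs, then $I=I_k$, or $I$ is a half of a dyadic interval $I'$ with $v(I')>\varepsilon_j/8$. Put $M=8wy/\varepsilon_j$. There are at most $\min(2^i,M)$ such intervals $I'$ of length $w2^{-i}$. Hence, for fixed $j$,
$$
\sum_I|I|^{1/2}\le w^{1/2}\Big(1+2\sum_{i\ge0}2^{-i/2}\min(2^i,M)\Big)\le Cw^{1/2}(1+M^{1/2}).
$$
By Lemma 1, the left side of (3.7) is therefore at most
$$
Cw\Big\{\delta^{1+\gamma}+w^{-1/2}\sum_{j=0}^J\varepsilon_j^{(\gamma-\rho)/2}+y^{1/2}\sum_{j=0}^J\varepsilon_j^{(\gamma-\rho-1)/2}\Big\}.
$$
The first term in braces is $\max(w^{-\alpha},y^\beta)\le\psi_\alpha(1/w)+\psi_\beta(y)$.

Since $\varepsilon_J\ge w^{-1/(2+\gamma+\rho)}$, the second term is at most $Cw^{-\alpha}$, $Cw^{-1/2}(2+\log w)$ or $Cw^{-1/2}$, according as $\gamma<\rho$, $\gamma=\rho$ or $\gamma>\rho$. These are the cases $\alpha<1/2$, $\alpha=1/2$ and $\alpha>1/2$. So this term is at most $C\psi_\alpha(1/w)$. The same computation, with $y$ in place of $1/w$ and $\rho+1$ in place of $\rho$, bounds the third term by $C\psi_\beta(y)$. This proves (3.7). ∎

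**THEOREM 5.** *There is a constant $L_0=L_0(N,s,\gamma,d)$ such that, for $L\ge L_0$, $n\ge1$, $0\le V\le n$ and every rule:*

*(a) some independent sequence satisfying Assumption D has $R_n\ge\frac1{32}\max\{n^{-\alpha},(V/n)^\beta\}$;*

*(b) some sequence satisfying Assumption D has $R_n\ge\frac1{32}\max\{n^{-1/2},(V/n)^{1/2}\}$.*

PROOF. Let $0<\varepsilon\le1$ be such that $M=\max(1,\lceil V/\varepsilon\rceil)\le n$. Divide $\{1,\dots,n\}$ into $M$ consecutive blocks of length at most $2n/M$. Put
$$
h=\varepsilon^{1/s}/4,\qquad q=\lceil\varepsilon^{-\rho/N}\rceil,\qquad m=q^N\ge\varepsilon^{-\rho}.
$$
Then $qh\le\frac12\varepsilon^{(N-d)/(sN)}\le\frac12$. Tile $[0,qh)^N$ by cubes $Q_1,\dots,Q_m$ of side $h$, and let $Q_0=[\frac12,1)^N$. The *core* of a cube is the concentric cube of half the side. Let $S$ be the union of the cores.

Fix a $C^\infty$ function $\varphi$ with values in $[0,1]$, supported in the interior of $\mathcal X$ and equal to $1$ on its core. Let $\varphi_i$ be its copy on $Q_i$. For signs $\xi=(\xi_{bi})$ and $t$ in block $b$, put
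$$
g_t=\frac14\varphi_0+\frac\varepsilon4\sum_{i=1}^m\xi_{bi}\varphi_i.
$$
The law of each $X_t$ is uniform within each core, with mass $\varepsilon^\gamma/m$ on the core of $Q_i$ for $i\ge1$, and mass $1-\varepsilon^\gamma$ on that of $Q_0$. Put
$$
\kappa=\min\big\{1,\,(M/(n\varepsilon^{2+\gamma+\rho}))^{1/2}\big\}.
$$
Let $\zeta$, independent of the patterns, equal $\kappa$ or $2-\kappa$ according to one fair coin toss. Given $\zeta$, let the pairs be independent with $E[Y_t\mid X_t,\zeta]=\zeta g_t(X_t)$. Then $E[Y_t\mid X_t]=g_t(X_t)$.

We check Assumption D. Condition (D4) holds because $(M-1)\varepsilon/2\le V$. The second part of $g_t$ is bounded by $Ch^s$, and its derivatives of order $\lceil s\rceil$ are bounded by $Ch^{s-\lceil s\rceil}$. Approximate it by a Taylor polynomial on cubes of side at most $h$, and by $0$ on larger cubes. As $\varphi_0$ is a fixed smooth function, (D1) follows.

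On $S$, $|g_t|$ takes only the values $\varepsilon/4$ and $1/4$. Hence $\Pr(|g_t(X_t)|\le u)\le(4u)^\gamma$, which gives both parts of (D2). The set in (D3) is empty for $u<\varepsilon/4$, and needs boundedly many cubes for $u\ge1/4$. For intermediate $u$ it needs at most
$$
(1+qhu^{-1/s})^N\le C\big(1+\varepsilon^{(N-d)/s}u^{-N/s}\big)\le Cu^{-\rho}
$$
cubes. Thus Assumption D holds for $L\ge L_0$.

Let $E_\xi$ denote expectation given $\zeta=\kappa$, and let $F_{ti}$ be the mean of $f_t$ over the core of $Q_i$. For $t$ in block $b$,
$$
e_t-e_t^*=\tfrac12E\big[\zeta\,(|g_t|-g_tf_t)(X_t)\big]\ge\frac{\kappa\varepsilon^{1+\gamma}}{16m}\sum_{i=1}^mE_\xi(1-\xi_{bi}F_{ti}), \tag{3.11}
$$
because the quantity in square brackets is nonnegative.

Two random signs with means $a$ and $-a$, where $0\le a\le1/4$, have Kullback–Leibler divergence $a\log\frac{1+a}{1-a}\le3a^2$. Consider two arrays $\xi$ that differ only in $\xi_{bi}$. Given $\zeta=\kappa$, the corresponding laws of $Z_1,\dots,Z_n$ have divergence at most
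$$
\frac{2n}M\cdot\frac{\varepsilon^\gamma}m\cdot\frac{3\kappa^2\varepsilon^2}{16}\le\frac38.
$$
By Pinsker's inequality, their total variation distance is at most $\sqrt{3/16}<1/2$. Since $|F_{ti}|\le1$, the average of $E_\xi(1-\xi_{bi}F_{ti})$ over the two arrays is at least $1/2$. Averaging (3.11) over $\xi$ and $t$, we find an array for which
$$
R_n\ge\kappa\varepsilon^{1+\gamma}/32.
$$

For (a), take $\varepsilon=\max\{n^{-1/(2+\gamma+\rho)},(V/n)^{1/(3+\gamma+\rho)}\}$. Then $n\varepsilon^{2+\gamma+\rho}=\max(1,V/\varepsilon)$. So $M\le n$ and $\kappa=1$, and the sequence is independent. For (b), take $\varepsilon=1$, so that $M\le n$ and $\kappa=(M/n)^{1/2}$. ∎

REMARK. Let $L\ge L_0$ and $V\le n$. Theorems 4 and 5 determine the minimax order of $R_n$ unless $\alpha$ or $\beta$ equals $1/2$. In those two cases we have not settled the logarithmic factor. If $s\gamma<d$, the order is $n^{-\alpha}+(V/n)^\beta$, both over independent sequences and over all sequences.

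## § 4. Examples.

EXAMPLE 1. Let the patterns lie in $\mathcal X$, let $p^{(t)}\le P_0$, and let the $D^{(t)}$ be uniformly Lipschitz on $\mathcal X$. With $g_t=D^{(t)}/P_0$, conditions (D1)–(D3) hold for $s=1$, $\gamma=0$, $d=N$. If $\sup_x|D^{(t+1)}-D^{(t)}|=O(t^{-1-1/(N+2)})$, then (3.7) gives
$$
R_n\le Cn^{-1/(N+2)}
$$
under arbitrary dependence. By comparison, the best order in Theorem 4 of [18], which concerns the test error at instant $n$, is $n^{-1/(2N+2)}$. It requires smaller drift and a polynomial mixing rate.

Suppose also that $\{x\in\mathcal X:|g_t(x)|\le u\}$ has measure at most $Cu^\gamma$, where $0<\gamma\le1$. A dyadic cube of side comparable to $u$ that meets this set lies in $\{|g_t|\le C'u\}$. So we may take $d=N-\gamma$, and Theorem 4 holds with $\alpha=(1+\gamma)/(N+2)$ and $\beta=(1+\gamma)/(N+3)$.

EXAMPLE 2. Let the $Z_t$ have a common law with patterns in $\mathcal X$. Suppose that $g(x)=E[Y_1\mid X_1=x]$ is Hölder of order $s$, and that $\Pr(0<|g(X_1)|\le u)\le Cu^\gamma$. Then Assumption D holds with $d=N$ and $V=0$. If $s\gamma<N$,
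$$
R_n\le Cn^{-s(1+\gamma)/(s(2+\gamma)+N)}.
$$
This is the minimax rate for independent samples under the mild density assumption of [1, § 4]. If $s\gamma>N$, that rate is faster than $n^{-1/2}$, and Theorem 5(b) shows that it cannot survive arbitrary dependence.

If the sequence is strictly stationary, the time average can be removed. Put
$$
\bar f_n(x)=\frac1n\sum_{t=1}^nf_t(x;Z_{n-t+1},\dots,Z_{n-1}).
$$
By stationarity, the actual error of $\bar f_n$ at instant $n$ is exactly $e_1^*+R_n$. The bounds of Theorems 3 and 4 then apply to this single instant, without the Markov and Doeblin conditions of Example 1 of [18], and even without ergodicity. This does not conflict with Nobel's negative theorem for ergodic sequences [15], which concerns the test error.

EXAMPLE 3. When $D^{(n)}$ converges in $L^1$ to some $D$, Watanabe's own recursion gives $\limsup R_n\le0$ under arbitrary dependence, provided the decision is randomized as follows. Take Algorithm 1 with $a_n=1/n$ and nonincreasing $h_n$ satisfying (3.1). Put $\lambda_t=(t/h_t^N)^{1/2}$, let $u_t$ be $(t-1)D_{t-1}/\lambda_t$ truncated to $[-1,1]$, and let
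$$
f_t(x)=\int u_t(z)K_t(z-x)dz.
$$

To prove the claim, put $\phi_t(a)=\max_{|c|\le1}(ca-\lambda_tc^2/2)$. This function is nonincreasing in $t$ and vanishes at $0$. Its derivative is $a/\lambda_t$ truncated to $[-1,1]$, which is Lipschitz with constant $1/\lambda_t$. Since $tD_t=(t-1)D_{t-1}+U_t$, we have pointwise, for $|c|\le1$,
$$
c\,nD_n-\lambda_nc^2/2\le\phi_n(nD_n)\le\sum_{t\le n}\big(u_tU_t+U_t^2/(2\lambda_t)\big).
$$
Take $c=1_B\operatorname{sgn}D$, where $B$ is a ball of volume $|B|$. Integrating and taking expectations, we obtain
$$
\frac1n\sum_{t\le n}E[Y_tf_t(X_t)]\ge\int c\,ED_n\,dx-\frac{|B|/2+\|K\|_\infty}{(nh_n^N)^{1/2}}.
$$
As $ED_n\to D$ in $L^1$, the right side tends to $\int_B|D|dx$. The claim follows on letting $B$ increase to $R^N$.

## § 5. Acknowledgement.

Several ideas used here are due to others. The covariance bound in Theorem 1 is that of Lemma 4 of [18], and general gains for time-varying densities were studied by Rutkowski [16]. Competing with all prunings of a tree goes back to [10]; see also [12]. Trees of forecasters as a form of chaining appear in [3] and [7]. The product weights in (3.4) and the inequality (3.6) are those of [5]. Theorem 5 uses Assouad's method, with bump functions as in [1], and Example 3 uses a standard potential argument [4].

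We have not found elsewhere the combination of increasing stakes with nested margin regions in Algorithm 2, or the resulting minimax rates under assumptions on the marginal laws alone.

## References

[1] J.-Y. Audibert and A. B. Tsybakov, Fast learning rates for plug-in classifiers, *Ann. Statist.* 35 (2007), 608–633.

[2] T. Brock and T. Nagler, Fast rates for nonstationary weighted risk minimization, arXiv:2602.05742 (2026).

[3] N. Cesa-Bianchi, P. Gaillard, C. Gentile and S. Gerchinovitz, Algorithmic chaining and the role of partial feedback in online nonparametric learning, *Proc. COLT* (2017).

[4] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*, Cambridge Univ. Press (2006).

[5] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, Improved second-order bounds for prediction with expert advice, *Machine Learning* 66 (2007), 321–352.

[6] N. Deb and D. Mukherjee, Trade-off between dependence and complexity for nonparametric learning: an empirical process approach, arXiv:2401.08978 (2024).

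[7] P. Gaillard and S. Gerchinovitz, A chaining algorithm for online nonparametric regression, *Proc. COLT* (2015).

[8] L. Györfi, G. Lugosi and G. Morvai, A simple randomized algorithm for sequential prediction of ergodic time series, *IEEE Trans. Inform. Theory* 45 (1999), 2642–2650.

[9] S. Hanneke and L. Yang, Statistical learning under nonstationary mixing processes, *Proc. AISTATS* (2019).

[10] D. P. Helmbold and R. E. Schapire, Predicting nearly as well as the best pruning of a decision tree, *Machine Learning* 27 (1997), 51–68.

[11] W. M. Koolen, P. Grünwald and T. van Erven, Combining adversarial guarantees and stochastic fast rates in online learning, *Proc. NIPS* (2016).

[12] I. Kuzborskij and N. Cesa-Bianchi, Locally-adaptive nonparametric online learning, *Proc. NeurIPS* (2020).

[13] V. Kuznetsov and M. Mohri, Time series prediction and online learning, *Proc. COLT* (2016).

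[14] E. Mammen and A. B. Tsybakov, Smooth discrimination analysis, *Ann. Statist.* 27 (1999), 1808–1829.

[15] A. B. Nobel, Limits to classification and regression estimation from ergodic processes, *Ann. Statist.* 27 (1999), 262–273.

[16] L. Rutkowski, Adaptive probabilistic neural networks for pattern classification in time-varying environment, *IEEE Trans. Neural Networks* 15 (2004), 811–827.

[17] I. Steinwart, D. Hush and C. Scovel, Learning from dependent observations, *J. Multivariate Anal.* 100 (2009), 175–194.

[18] M. Watanabe, On a pattern classification problem on the basis of a training sequence associated with dependent random variables, *Bull. Math. Statist.* 16 (1974), 35–48.

[19] C. T. Wolverton and T. J. Wagner, Asymptotically optimal discriminant functions for pattern classification, *IEEE Trans. Inform. Theory* 15 (1969), 258–265.
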